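# Optimal MAP approximation for energies with a peaked L2 relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Leordeanu and Hebert maximize a non-negative pairwise energy with $L$ labels by relaxing each site to a unit sphere. If the relaxed optimum has $\ell_1$ norm at most $k$ at every site, their approximation ratio is at least $1/k^2$. We determine how far this can be improved by a polynomial-time algorithm that is given the relaxed optimum. Our algorithms are unconditional. Their optimality assumes the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

When $k\to\infty$ and $L/k^2\to\infty$, the best ratio is

$$\frac{1+o(1)}{k^2}\cdot\frac{\ln(Lk^2)}{\ln(L/k^2)}.$$

We also find it up to a constant factor for all $k$ and $L$. When $k$ is fixed and $L$ is unrestricted, the best ratio equals the integrality gap of the sphere relaxation. It is $1/k^2$ exactly when $k^2$ is an integer, and we give it in closed form for $1\le k\le\sqrt2$.

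## 1. Introduction

Worst-case guarantees for MAP inference are weak when there are many labels, so it is useful to have guarantees that can be read from a relaxed solution. Leordeanu and Hebert (2006) give one in their equation (5). They maximize the energy under the constraints $\sum_a x_{ia}^2=1$ and rescale the optimum $x^*$ onto the simplex. This loses at most a factor $k^2$, where $k=\max_i\sum_a x^*_{ia}\in[1,\sqrt L]$. They describe the bound as loose and leave tighter bounds to future work. We study its best possible form.

General approximation algorithms do not use $k$. Linear programming gives the ratio $1/L$ (Serna, Trevisan and Xhafa, 1998). Semidefinite programming gives $\Omega(\ln L/L)$ (Kindler, Kolla and Trevisan, 2016), which is the optimal order under the Unique Games Conjecture (Khot, Kindler, Mossel and O'Donnell, 2007). One might expect the better of $1/k^2$ and $\ln L/L$ to be optimal, but it is not. For $k^2=L/\ln L$ the two coincide, while the optimal ratio is larger by a factor asymptotic to $2\ln L/\ln\ln L$.

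Unique games admit stronger algorithms. If a fraction $\rho$ of the constraints can be satisfied, Charikar, Makarychev and Makarychev (2006) satisfy roughly a fraction $L^{-(1-\rho)/(1+\rho)}$. They also treat $d$-to-1 games. We show that the same exponent holds for every non-negative pairwise energy, once energies are measured as fractions of the sphere relaxation.

Our work is also related to the results of Raghavendra (2008) and Raghavendra and Steurer (2009), which identify the approximability of a fixed constraint satisfaction problem with a semidefinite integrality gap. For fixed $k$ and unrestricted $L$, we show that the sphere relaxation plays this role.

The argument has two parts. We first build hard energies whose relaxed optimum gives no weight to the useful labels (Section 4). We then give a rounding procedure for arbitrary energies (Section 5). The two bounds meet in Section 6, and Section 7 treats fixed $k$.

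## 2. Problem Formulation

The energy is

$$E(x)=\tfrac12x^TQx+Dx.$$

The potentials are non-negative rationals, not all zero. The matrix $Q$ is symmetric, and $Q_{ia;jb}=0$ for $i=j$. We write $x_i$ for the block of $x$ at site $i$, and $\|\cdot\|$ for the Euclidean norm. In a labeling, each block is the indicator of one label. Let $E_{opt}$ be the largest energy of a labeling, and let

$$E^*=\max\{E(x):x\ge0,\ \|x_i\|=1\text{ for all }i\}\ge E_{opt}.$$

We may assume $D=0$. To see this, add a site with a single label and join it to each $ia$ with potential $D_{ia}$. Sites with too few labels are padded with labels whose potentials are zero. Neither operation changes $E_{opt}$ or $E^*$. From now on $E(x)=x^TMx$, with $M=Q/2$.

We call $z\ge0$ *feasible* if $\sum_a z_{ia}\le1$ at every site. The energy is affine and non-decreasing in each block. Giving each site in turn its best label therefore converts a feasible $z$ into a labeling of energy at least $E(z)$.

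A *$k$-peaked input* is an energy together with a relaxed maximizer $x^*$ such that $\|x_i^*\|_1\le k$ for all $i$. Thus we take the output of the first stage of Leordeanu and Hebert as given, to any required precision. Since $x^*/k$ is feasible, we can find a labeling of energy at least

$$E^*/k^2. \tag{1}$$

We ignore numerical errors, which can be made an arbitrarily small fraction of $E_{opt}$ in polynomial time.

We study three quantities:

- $\alpha(k,L)$ is the supremum of the ratios to $E_{opt}$ that a randomized polynomial-time algorithm can guarantee, in expectation, on $k$-peaked inputs with $L$ labels.
- $\alpha(k)$ is the same supremum when the number of labels is part of the input.
- $\gamma(k)$ is the integrality gap, the infimum of $E_{opt}/E^*$ over all $k$-peaked inputs.

Our upper bounds on $\alpha$ use the following hypothesis.

**(H)** The Unique Games Conjecture (Khot, 2002) holds, and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

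A proof of the conjecture has been announced (OpenAI, 2026). We keep it as an explicit assumption.

## 3. Structure of the Relaxed Optimum

As a function of $x_i$, the energy is affine with non-negative gradient $2(Mx)_i$. By Cauchy–Schwarz, every relaxed maximizer $x$ satisfies

$$(Mx)_i=\lambda_ix_i,\qquad\lambda_i\ge0, \tag{2}$$

and then $\sum_i\lambda_i=E^*$. The multipliers also control the energy away from $x$.

**Inequality 1:** Let $x\ge0$ have unit blocks and satisfy (2). Every real vector $d$ that vanishes wherever $x$ does satisfies

$$|d^TMd|\le\sum_i\lambda_i\|d_i\|^2.$$

If $M$ vanishes outside the rows and columns in the support of $x$, this holds for all $d$, and $x$ is a relaxed maximizer.

**Proof:** On the support of $x$,

$$2|d_{ia}d_{jb}|\le d_{ia}^2\frac{x_{jb}}{x_{ia}}+d_{jb}^2\frac{x_{ia}}{x_{jb}}.$$

Multiply by $M_{ia;jb}$, sum, and use (2). Under the last assumption, entries of $d$ outside the support do not affect $d^TMd$. Every vector with unit blocks then has energy at most $\sum_i\lambda_i=E(x)$. ∎

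## 4. Hiding a Hard Problem behind the Relaxed Optimum

Consider a system $G$ of equations $\xi_u-\xi_v=\text{const}\pmod R$, with non-negative weights summing to one. Its value $\mathrm{val}(G)$ is the largest weight that an assignment satisfies. Let $\Gamma_\rho(p)$ be the probability that two standard Gaussians with correlation $\rho$ both exceed the threshold whose tail probability is $p$.

Khot, Kindler, Mossel and O'Donnell (2007), using Mossel, O'Donnell and Oleszkiewicz (2010), prove the following. Under the Unique Games Conjecture, for all $R\ge2$, $0<\rho<1$ and $\epsilon>0$, it is NP-hard to distinguish

$$\mathrm{val}(G)\ge\rho+\frac{1-\rho}{R}-\epsilon\qquad\text{from}\qquad\mathrm{val}(G)\le R\,\Gamma_\rho(1/R)+\epsilon.$$

Equations with $u=v$ have vanishing weight in their reduction, and we discard them. Gaussian hypercontractivity (Nelson, 1973) gives $\Gamma_\rho(p)\le p^{2/(1+\rho)}$. It is therefore NP-hard to distinguish

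$$\mathrm{val}(G)\ge\rho\qquad\text{from}\qquad\mathrm{val}(G)\le R^{-\frac{1-\rho}{1+\rho}}+\epsilon. \tag{3}$$

We attach such a system to any fixed energy without moving its relaxed optimum.

**Inequality 2:** Assume (H). If $F$ is a $k$-peaked input with $m$ labels, then for all $R\ge2$ and $0<\rho<1$,

$$\alpha(k,m+R)\le\frac1\rho\left(\frac{F_{opt}}{F^*}+R^{-\frac{1-\rho}{1+\rho}}\right).$$

**Proof:** Let $y$ be the given maximizer of $F$, with multipliers $\lambda_i$. Delete all potentials involving labels outside the support of $y$. Sites with $\lambda_i=0$ are now isolated, and we delete them too. This preserves $F^*$ and does not increase $F_{opt}$. Inequality 1 now gives $F(z)\le\sum_i\lambda_i\|z_i\|^2$ for all $z$.

View $G$ as an energy, in which an equation $\xi_u-\xi_v=b$ contributes its weight times $\sum_a z_{u,a+b}z_{va}$. Let $d_v>0$ be half the total weight of the equations containing $v$. Then

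$$\sum_vd_v=1,\qquad G(z)\le\sum_vd_v\|z_v\|^2.$$

Choose rationals $\mu_i$ with $(1-\epsilon)\lambda_i\le\mu_i<\lambda_i$. The new energy has a site for each pair $(i,v)$. Its block is $(x'_{iv},x''_{iv})$, with $m$ entries for the labels of $F$ and $R$ entries for those of $G$. Set

$$E(x)=\sum_vd_v\,F(x'_{\cdot v})+\sum_i\mu_i\,G(x''_{i\cdot}).$$

For unit blocks,

$$E(x)\le\sum_{i,v}d_v\left(\lambda_i\|x'_{iv}\|^2+\mu_i\|x''_{iv}\|^2\right)\le F^*.$$

Equality holds at $x^*_{iv}=(y_i,0)$, so the new input is $k$-peaked. These blocks are fixed vectors, independent of $G$, so the reduction can supply them.

Using an optimal assignment in every copy of $G$ gives the first inequality below. The second holds because a partial labeling of $F$ or $G$ can be completed without lowering its energy:

$$(1-\epsilon)F^*\,\mathrm{val}(G)\le E_{opt}\le F_{opt}+F^*\,\mathrm{val}(G).$$

Suppose an algorithm has a ratio larger than the claimed bound, and take $\epsilon$ small. In the first case of (3), its expected energy exceeds the upper bound for the second case by a fixed positive amount. All energies are at most $F^*$, so its output exceeds that bound with constant probability. This distinguishes the two cases and contradicts (H). ∎

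The construction does not rely on ties. Since $\mu_i<\lambda_i$, the maximizer of $E$ is unique whenever that of $F$ is.

## 5. Rounding an Arbitrary Energy

Bound (1) gives a good ratio when $E_{opt}$ is far below $E^*$. We now treat the opposite case. Let $L\ge2$, and put

$$\ell=\frac{L}{500(\ln L)^{3/2}},\qquad\psi(\sigma)=\ell^{\frac{2\sigma}{1+\sigma}}-1.$$

In this section we assume $\ell\ge e^2$, which forces $L>1000$.

We round a semidefinite program by Gaussian thresholds, following Charikar et al. (2006) and Kindler et al. (2016). Averaging the marginals with the uniform distribution comes from Serna et al. (1998). We lower the thresholds enough that the total weight at each site is concentrated. Let $\bar\Phi$ denote the standard Gaussian tail.

The steps are:

1. Find vectors $v_{ia}$ maximizing $\sum M_{ia;jb}\langle v_{ia},v_{jb}\rangle$. The vectors at each site must be orthogonal, with $\sum_a\|v_{ia}\|^2=1$. All pairs must satisfy $0\le\langle v_{ia},v_{jb}\rangle\le\|v_{jb}\|^2$.
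2. Set $N=12\ln L$, $q_{ia}=\frac12(\|v_{ia}\|^2+1/L)$ and $p_{ia}=\min\{1,Nq_{ia}\}$. Define $\tau_{ia}\in[-\infty,\infty)$ by $\bar\Phi(\tau_{ia})=p_{ia}$.
3. Draw a standard Gaussian vector $g$, and let $g_{ia}=\langle g,v_{ia}\rangle/\|v_{ia}\|$. Use a fresh independent Gaussian when $v_{ia}=0$.
4. Set $w_{ia}=q_{ia}/p_{ia}$ if $g_{ia}\ge\tau_{ia}$, and $w_{ia}=0$ otherwise.
5. Set $z_i=w_i/2$ if $\sum_aw_{ia}\le2$, and $z_i=0$ otherwise. Convert $z$ into a labeling.

**Inequality 3:** For any non-negative pairwise energy with $\ell\ge e^2$, let $\rho=E_{opt}/E^*$. The algorithm returns a labeling of expected energy at least

$$\frac{\psi(\rho)}{8L}\,E^*.$$

**Proof:** Fix two nonzero vectors at different sites, and abbreviate their indices to $a$ and $b$. Assume $\|v_a\|\ge\|v_b\|$. Let $\sigma\in[0,1]$ be the cosine of their angle, and let $\phi=2\sigma/(1+\sigma)$.

*The gain from correlation.* Write $\mathbb E[w_aw_b]=q_aq_bK$, where

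$$K=\Pr[g_a\ge\tau_a\mid g_b\ge\tau_b]\,/\,p_a.$$

Since $\sigma\ge0$, we have $K\ge1$. We claim that

$$K\ge\left(\frac{6\ell}{Lq_a}\right)^{\phi}. \tag{4}$$

If $\tau_a<0$, then $q_a>1/(2N)$, and the right side is at most one.

Otherwise $0\le\tau_a\le\tau_b$. Write $g_a=\sigma g_b+\sqrt{1-\sigma^2}\,g'$, with $g'$ standard and independent of $g_b$. The events $g_b\ge\tau_b$ and $g'\ge\tau_a\sqrt{1-\phi}$ together imply $g_a\ge\sigma\tau_a+(1-\sigma)\tau_a=\tau_a$. The function $\bar\Phi(\tau)e^{\tau^2/2}$ is decreasing, so

$$K\ge\frac{\bar\Phi(\tau_a\sqrt{1-\phi})}{\bar\Phi(\tau_a)}\ge e^{\phi\tau_a^2/2}.$$

Here $p_a=Nq_a\ge1/L$, which gives $\tau_a\le\sqrt{2\ln L}$. The standard estimate $\bar\Phi(\tau)\ge e^{-\tau^2/2}/(\sqrt{2\pi}(1+\tau))$ for $\tau\ge0$ now yields

$$e^{\tau_a^2/2}\ge\frac1{73(\ln L)^{3/2}q_a}\ge\frac{6\ell}{Lq_a}.$$

This proves (4).

*Vectors of unequal length.* Let $r_a=\sqrt L\,\|v_a\|$ and $A=\frac12(r_a+1/r_a)$. Define $r_b$ and $B$ in the same way. Then

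$$A,B\ge1,\qquad Lq_a=r_aA,\qquad q_aq_b=AB\,\frac{\|v_a\|\|v_b\|}{L}.$$

If $\sigma\le1/3$, then $\phi\le1/2$, and $(r_aA)^\phi\le(2A^2)^\phi\le2^\phi A$.

If $\sigma>1/3$, the constraint $\langle v_a,v_b\rangle\le\|v_b\|^2$ gives $r_a\le3r_b\le6B$, and $(r_aA)^\phi\le(6AB)^\phi$.

In both cases $(Lq_a)^\phi\le6^\phi AB$. With (4), this gives

$$\mathbb E[w_aw_b]\ge\frac{\|v_a\|\|v_b\|}{L}\,\ell^{\phi}. \tag{5}$$

*Normalization.* At one site the weights are independent, and their means sum to one. Each weight is either constant or $1/N$ times a Bernoulli variable. Let $X$ be the sum of these Bernoulli variables, and let $\nu\le N$ be its mean. Markov's inequality for $2^X$ gives

$$\Pr\Big[\sum_cw_{ic}>2\Big]=\Pr[X>\nu+N]\le\frac{e^\nu}{2^{\nu+N}}\le(e/4)^N\le L^{-4}.$$

All weights are at most one, and $\mathbb E[w_aw_b]\ge q_aq_b\ge1/(4L^2)$. Hence

$$\mathbb E[z_az_b]\ge\tfrac14\left(\mathbb E[w_aw_b]-2L^{-4}\right)\ge\tfrac18\,\mathbb E[w_aw_b]. \tag{6}$$

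*Summing over pairs.* The lengths $\|v_{ia}\|$ satisfy the sphere constraints. The numbers

$$\omega_{ab}=M_{ab}\|v_a\|\|v_b\|/E^*$$

therefore sum to at most one. Step 1 relaxes the labeling problem, so $\sum\omega_{ab}\sigma_{ab}\ge\rho$.

The function $\psi$ is increasing, and $\psi(0)=0$. It is convex on $[0,1]$, because with $h=\ln\ell\ge2$,

$$\psi''(\sigma)=(\psi(\sigma)+1)\,\frac{4h(h-1-\sigma)}{(1+\sigma)^4}\ge0.$$

Place the missing weight $1-\sum\omega_{ab}$ at $\sigma=0$. Then (5), (6) and Jensen's inequality give

$$\mathbb E[E(z)]\ge\frac{E^*}{8L}\sum_{a,b}\omega_{ab}\psi(\sigma_{ab})\ge\frac{E^*}{8L}\,\psi(\rho).\qquad∎$$

Bound (1) always gives at least $E^*/L$. The better of the two labelings thus has expected energy at least

$$\frac{\psi(\rho)+1}{9L}\,E^*\ \ge\ \frac{L^{-\frac{1-\rho}{1+\rho}}}{4500(\ln L)^{3/2}}\,E^*.$$

This is the extension of the unique games guarantee announced in the introduction. The systems in (3) have relaxed optimum one. Under (H), the exponent is therefore optimal on inputs with $E_{opt}\ge\rho E^*$, for every fixed $0<\rho<1$.

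## 6. The Optimal Bound for L Labels

We can now compare Inequalities 2 and 3.

**Theorem 1:** Assume (H). Uniformly for $L\ge2$ and $1\le k\le\sqrt L$,

$$\alpha(k,L)=\Theta\!\left(\frac{\ln L}{k^2\ln(2L/k^2)}\right). \tag{7}$$

If $k\to\infty$ and $L/k^2\to\infty$, then

$$\alpha(k,L)=\frac{1+o(1)}{k^2}\cdot\frac{\ln(Lk^2)}{\ln(L/k^2)}. \tag{8}$$

The lower bounds hold without (H).

**Proof:** Suppose first that $\ell\ge e^2$. Taking the better of (1) and Inequality 3 gives the ratio

$$\max\left\{\frac1{k^2\rho},\ \frac{\psi(\rho)}{8L\rho}\right\},\qquad\rho=E_{opt}/E^*.$$

The first term decreases in $\rho$. The second is non-decreasing, since $\psi$ is convex and $\psi(0)=0$. Let $\theta=\ln(1+8L/k^2)/\ln\ell$. If $\theta\le1$, the terms are equal at $\rho=\theta/(2-\theta)$. It follows that

$$\alpha(k,L)\ge\frac1{k^2}\max\left\{1,\ \frac{2\ln\ell}{\ln(1+8L/k^2)}-1\right\}. \tag{9}$$

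If $\theta>1$, then (9) is just (1).

For the upper bound, take an integer $1\le m\le k^2$. On two sites with $m$ labels, let

$$F(z)=\frac1m\Big(\sum_az_{1a}\Big)\Big(\sum_bz_{2b}\Big).$$

Its unique relaxed maximizer has all entries $1/\sqrt m$. So $F$ is $k$-peaked, $F^*=1$ and $F_{opt}=1/m$. Let $R=L-m$, and let $J$ satisfy $1<Jm<R$. Choose $\rho$ with $R^{(1-\rho)/(1+\rho)}=Jm$. Inequality 2 gives

$$\alpha(k,L)\le\frac{1+1/J}{m}\left(\frac{2\ln R}{\ln(R/(Jm))}-1\right). \tag{10}$$

To prove (8), take $m=\lfloor k^2\rfloor$ and $J=\ln(L/k^2)$, and write $T=\ln L/\ln(L/k^2)$. The logarithmic fractions in (9) and (10) are both $(2+o(1))T$. Since $T\ge1$, both bounds are $(1+o(1))(2T-1)/k^2$. This is (8).

For (7), bounded values of $L$ are covered by $1/k^2\le\alpha(k,L)\le1$. For large $L$, the maximum in (9) is at least $1/\theta$, which gives the lower bound. For the upper bound, take $J=2$ and $m=\min\{\lfloor k^2\rfloor,\lfloor L/5\rfloor\}$ in (10). Then $m\ge k^2/10$ and $R/(2m)\ge\max\{2,\,2L/(5k^2)\}$, and (7) follows. ∎

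For example, when $k^2=L^\beta$ with $0<\beta<1$, the bound $1/k^2$ can be improved asymptotically by the factor $(1+\beta)/(1-\beta)$. Under (H), it cannot be improved further.

## 7. The Optimal Bound for Arbitrarily Many Labels

For fixed $k$ and unrestricted $L$, rounding $x^*$ is already optimal. The algorithm merges sites with similar blocks, an idea that Raghavendra and Steurer (2009) use for semidefinite programs. Here we must also repair the merged energy so that it remains $k$-peaked.

**Theorem 2:** For fixed $k\ge1$ and $\epsilon>0$, a polynomial-time algorithm finds a labeling of energy at least $(\gamma(k)-\epsilon)E^*$ on every $k$-peaked input. Under (H), $\alpha(k)=\gamma(k)$.

**Proof:** In Inequality 2, let $R\to\infty$ and then $\rho\to1$. Taking the infimum over $F$ gives $\alpha(k)\le\gamma(k)$. It remains to give the algorithm.

Write $x=x^*$, scale so that $E^*=1$, and fix $0<\delta<1/10$. The numbers $f_{ia;jb}=M_{ia;jb}x_{ia}x_{jb}$ sum to one. By (2), their row sums are $\lambda_ix_{ia}^2$.

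*Finitely many types.* Keep only the labels with $x_{ia}\ge\delta/k$. At each site, the squares of the discarded entries sum to at most $\delta$. The entries of $f$ between kept labels therefore sum to at least $1-2\delta$.

Let $A,B$ be the sum and the sum of squares of the kept entries at a site. Let $A',B'$ be the same for the discarded entries. Then $B'/B\le A'/A$, so

$$A^2/B\le(A+A')^2/(B+B')\le k^2.$$

The kept block, normalized to unit length, thus has $\ell_1$ norm at most $k$ and all entries at least $\delta/k$. Such vectors have dimension at most $k^2/\delta$, and in each dimension they form a compact set.

Each of them is a limit of positive rational unit vectors with $\ell_1$ norm at most $k$. In dimension one this is immediate. In higher dimensions, first move slightly along the sphere to lower the $\ell_1$ norm, and then use the density of rational points.

By compactness there is a finite set of such rational vectors, depending only on $k$ and $\delta$, with the following property. After numbering its kept labels, each site $i$ has a *type* $w$ in this set with $x_{ia}\le(1+\delta)w_a$ for all kept $a$.

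*The merged energy.* Let $\hat f_{wa;w'b}$ be the sum of $f_{ia;jb}$ over sites $i$ of type $w$ and $j$ of type $w'$. Define

$$\hat\lambda_w=(1+\delta)^2\sum_{i\text{ of type }w}\lambda_i,\qquad g_{wa}=\hat\lambda_ww_a^2-\sum_{w',b}\hat f_{wa;w'b}.$$

Then $0\le g_{wa}\le\hat\lambda_ww_a^2$, and $\sum g_{wa}\le(1+\delta)^2-(1-2\delta)\le5\delta$. For vectors with one block per type, put

$$\hat E(z,z')=\sum\hat f_{wa;w'b}\frac{z_{wa}z'_{w'b}}{w_aw'_b},\qquad U(z)=2\sum g_{wa}\frac{z_{wa}}{w_a}.$$

Since $g_{wa}/w_a\le(\hat\lambda_wg_{wa})^{1/2}$, Cauchy–Schwarz shows that every feasible $z$ satisfies

$$U(z)\le2\Big(\sum_w\hat\lambda_w\Big)^{1/2}\Big(\sum_{w,a}g_{wa}\Big)^{1/2}\le5\sqrt\delta.$$

The form $\hat E$ may join a type to itself. We therefore take $n$ copies of every type and consider

$$F(z^1,\dots,z^n)=\frac1{n(n-1)}\sum_{r\ne s}\hat E(z^r,z^s)+\frac1n\sum_rU(z^r).$$

Replace the unary terms by an extra site, as in Section 2. The vector with block $w$ at every copy of type $w$ satisfies (2), with multipliers $\hat\lambda_w/n$. At the extra site, (2) is automatic. By Inequality 1 this vector is a maximizer. So $F$ is $k$-peaked, and $F^*=\sum\hat f+2\sum g\ge1$.

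For a labeling of $F$, let $\bar z$ be the average of $z^1,\dots,z^n$. By non-negativity, its energy is at most $\frac n{n-1}\hat E(\bar z,\bar z)+5\sqrt\delta$. Since $F_{opt}\ge\gamma(k)F^*$, letting $n\to\infty$ gives

$$\max_{z\text{ feasible}}\hat E(z,z)\ge\gamma(k)-5\sqrt\delta. \tag{11}$$

If the coefficients of $F$ are irrational, approximate $\hat f$ from below and $\hat\lambda$ from above by rationals, recompute $g$, and pass to the limit.

*Rounding.* The maximization in (11) has bounded dimension and bounded coefficients. A grid search finds a point $\hat z$ within $\delta$ of the maximum. At a site $i$ of type $w$, set

$$z_{ia}=\frac{\hat z_{wa}\,x_{ia}}{(1+\delta)w_a}$$

on the kept labels, and zero elsewhere. This vector is feasible, and $E(z)=\hat E(\hat z,\hat z)/(1+\delta)^2$. Taking $\delta$ small completes the proof. ∎

Next we evaluate the gap. No complexity assumption is needed.

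**Theorem 3:** We have $\gamma(k)=1/k^2$ if and only if $k^2$ is an integer. For $1\le k\le\sqrt2$, write $k=(1+t)/\sqrt{1+t^2}$ with $0\le t\le1$. Then

$$\gamma(k)=\begin{cases}1-t^2,&t\le\frac{\sqrt5-1}{2},\\[4pt]\dfrac{t^2}{t^2+2t-1},&t\ge\frac{\sqrt5-1}{2}.\end{cases} \tag{12}$$

**Proof:** If $k^2$ is an integer, the two-site energy of Section 6 with $m=k^2$ matches (1).

For the other lower bounds, write $x=x^*$ and $m_i=\max_ax_{ia}$. Since $1=\|x_i\|^2\le m_ik$, we have $\Delta_i:=m_i-1/k\ge0$.

*Non-integer $k^2$.* Let $\eta>0$ be the distance from $k^2$ to the nearest integer. At site $i$, put $y_a=x_{ia}/m_i\in[0,1]$. Then

$$\sum_ay_a(1-y_a)\le\frac{km_i-1}{m_i^2}\le k^3\Delta_i.$$

On $[0,1]$ we have $\min\{y^2,1-y^2\}\le3y(1-y)$. So $1/m_i^2=\sum_ay_a^2$ is within $3k^3\Delta_i$ of an integer. Also $0\le k^2-1/m_i^2\le2k^3\Delta_i$. Hence $\Delta_i\ge\Delta:=\eta/(5k^3)$ at every site.

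Let $e_i$ indicate a largest entry of $x_i$, and set

$$d_i=\frac\Delta k\Big(e_i-\frac{x_i}k\Big),\qquad z=\frac xk+d.$$

Each $z_i$ is a convex combination of $x_i/k$ and $e_i$, so $z$ is feasible. Moreover $\langle x_i,d_i\rangle\ge\Delta^2/k$ and $\|d_i\|^2\le\Delta^2/k^2$. By (2) and Inequality 1,

$$E(z)\ge\sum_i\lambda_i\Big(\frac1{k^2}+\frac2k\langle x_i,d_i\rangle-\|d_i\|^2\Big)\ge\frac{1+\Delta^2}{k^2}\,E^*.$$

Thus $\gamma(k)>1/k^2$.

*The lower bound in (12).* Put $c=1/\sqrt{1+t^2}$ and $s=tc$, so that $c+s=k$. We have $m_i\ge1/\sqrt2$ and $m_i+\sqrt{1-m_i^2}\le\|x_i\|_1\le k$. The function $m+\sqrt{1-m^2}$ is strictly decreasing on $[1/\sqrt2,1]$, so $m_i\ge c$.

Fix $u\in[1/k,1/c]$. At each site, choose $z_i$ to maximize $\langle x_i,z_i\rangle$ subject to $0\le z_i\le ux_i$ and $\sum_az_{ia}\le1$. By linear programming duality,

$$\langle x_i,z_i\rangle=\min_{\theta\ge0}\Big[\theta+u\sum_ax_{ia}\max\{x_{ia}-\theta,0\}\Big].$$

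For $\theta\le s$, the bracket is at least $\theta+u(1-\theta k)$, which is non-increasing in $\theta$. For $\theta\ge s$, it is at least $\theta+uc(c-\theta)$, which is non-decreasing. The two expressions agree at $\theta=s$. Therefore

$$\langle x_i,z_i\rangle\ge s+uc(c-s).$$

The vector $ux-z$ is non-negative, so $(ux-z)^TM(ux-z)\ge0$. Expanding this with (2) gives

$$E(z)\ge\sum_i\lambda_i\left(2u\langle x_i,z_i\rangle-u^2\right)\ge P(uc)\,E^*,$$

where

$$P(p)=2tp-(t^2+2t-1)p^2.$$

If $t^2+t\le1$, the maximum of $P$ on $[0,1]$ is at $p=1$. Otherwise it is at $p=t/(t^2+2t-1)$. In both cases this point lies in $[1/(1+t),1]$, which is the range of $uc$. The maximum value is the right side of (12).

*The upper bound in (12).* The case $t=0$ is immediate. For rational $t>0$, take $n$ sites with two labels, and let

$$F(z)=\frac1{n(n-1)}\sum_{i\ne j}z_i^T\begin{pmatrix}1-t^2&t\\t&0\end{pmatrix}z_j.$$

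The matrix fixes the vector $(c,s)^T$. By Inequality 1, $F$ is $k$-peaked and $F^*=1$. A labeling that uses the first label on a fraction $p$ of the sites has energy at most $\frac n{n-1}P(p)$. Let $n\to\infty$. Irrational $t$ follows by approximation from below, since $k$ increases with $t$. ∎

Near $k=1$, the optimal loss is thus asymptotic to $(k-1)^2$, whereas (1) loses about $2(k-1)$. Table 1 compares the two guarantees.

*Table 1. The original guarantee and the exact gap.*

| $k$ | $1/k^2$ | $\gamma(k)$ |
|---|---|---|
| 1.1 | 0.826 | 0.989 |
| 1.2 | 0.694 | 0.946 |
| 1.3 | 0.592 | 0.840 |
| 1.4 | 0.510 | 0.529 |
| $\sqrt2$ | 0.500 | 0.500 |

## 8. Conclusions

Under (H), we have found the best guarantee that a peaked relaxed optimum can provide, up to a constant factor, for every $k$ and $L$. When $k$ and $L/k^2$ both grow, the bound of Leordeanu and Hebert can be improved by exactly the factor $(1+o(1))\ln(Lk^2)/\ln(L/k^2)$. For fixed $k$ and unrestricted $L$, no polynomial-time algorithm beats the integrality gap of their relaxation.

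We have not determined the leading constant when $k^2$ is proportional to $L$, nor a closed form for $\gamma(k)$ when $k^2>2$ is not an integer.
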